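# Randomized Augmentation of Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix with $r$ small singular values is likely to become well conditioned when $r$ Gaussian rows and columns are appended to it. If the matrix is Toeplitz and must stay Toeplitz, then only the diagonals in two small corners are free. We determine the worst-case price of this restriction, up to absolute constant factors in the exponents of the dimension and of the singular value gap.

Append $s=r+p$ rows and columns, with Gaussian new diagonals, to an $n\times n$ Toeplitz matrix of norm 1 that has at most $r$ singular values below $\gamma$. We prove that the condition number is likely to be at most $(2s/\gamma)^{O(1+r/(p+1))}(2n/s)^{O(r)}$, and that no choice of the new diagonals improves the order of the exponent of $1/\gamma$ or of $n$. We also prove that for every input a random border of width $2r$ is polynomially as good as the best Toeplitz border of width $r$, with no dependence on $n$. The oversampling is essential, since for some inputs it takes the condition number from exponential to polynomial in $r$. The case $r=s=1$ proves the conditioning property that Pan, Qian and Zheng observed in the tests of their randomized Toeplitz solver.

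## 1 Introduction

Gaussian augmentation removes the small singular values of a general matrix at a cost polynomial in its size [PQZ12], [PZ14]. Pan, Qian and Zheng also proposed a structured version [PQZ12, Section 6.5]. They embed a Toeplitz matrix of numerical nullity 1 into a Toeplitz matrix with one more row and column, and choose the two free corner entries at random. The larger matrix was well conditioned in all their tests, and they suggested appending $r>1$ rows and columns in the same way. They did not estimate the resulting condition numbers.

We ask how well conditioned the *best* Toeplitz extension of a given width is, and how close a *random* one comes to it. For every fixed numerical nullity the method works with polynomial bounds. As the nullity grows, two obstructions appear that have no counterparts for general matrices. Oversampling removes one of them. The other persists until the order of the matrix is almost doubled.

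### 1.1 Augmentation that keeps the Toeplitz structure

Let $T=(t_{i-j})_{i,j=0}^{n-1}$ be a real or complex Toeplitz matrix. An *$s$-augmentation* of $T$, for $s\ge1$, is any Toeplitz matrix
$$K=(t_{i-j})_{i,j=0}^{N-1},\qquad N=n+s,$$
with leading block $T$. It is defined by the $2s$ *new entries* $t_l$, $n\le|l|<N$.

We call $K$ *Gaussian* if the new entries are independent real standard Gaussian variables. If $T=T^T$, then this term also covers the symmetric choice, in which $t_n,\dots,t_{N-1}$ are such variables and $t_{-l}=t_l$. Our upper bounds hold for both choices.

We write $\sigma_j(A)$ for the $j$th largest singular value and $\kappa(K)=\|K\|/\sigma_N(K)$, so that $\kappa(K)=\infty$ for singular $K$. Since $\operatorname{rank}K\le\operatorname{rank}T+2s$, repairing nullity $r$ requires $s\ge r$. Throughout the paper
$$s=r+p,\qquad h=\frac{s+1}{p+1}=1+\frac r{p+1},$$
where $p\ge0$ is the *oversampling*. Thus $h=r+1$ for $s=r$, whereas $h<2$ for $s\ge2r$. The letter $C$ denotes absolute constants, and $0<\delta<1$.

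### 1.2 Random augmentation: the basic theorems

**Theorem 1.1.** *Suppose $\|T\|\le1$, $1\le r<n$, $r\le s\le n$, and $\sigma_{n-r}(T)\ge\gamma>0$. Then with probability at least $1-\delta$ a Gaussian $s$-augmentation satisfies*
$$\kappa(K)\le\Big(\frac{2s}{\gamma\delta}\Big)^{Ch}\Big(\frac{2n}{s}\Big)^{Cr}.$$

Nothing is assumed about the $r$ smallest singular values of $T$.

Our second theorem adapts to the individual input. For $0\le r<n$, arrange the $2n-1$ diagonals of $T$ into the $(n+r)\times(n-r)$ Toeplitz matrix
$$T^{[r]}=(t_{i-j-r})_{0\le i<n+r,\ 0\le j<n-r},\qquad\text{and write}\qquad\beta_r(T)=\sigma_{n-r}(T^{[r]}).$$
The middle $n-r$ columns of every $r$-augmentation form the matrix $T^{[r]}$. Hence the smallest singular value of an $r$-augmentation cannot exceed $\beta_r(T)$. With oversampling proportional to $r$, this is the only obstruction, up to a polynomial.

**Theorem 1.2.** *Suppose $\|T\|\le1$, $0\le r<n$, $s\ge\max\{r,1\}$, and $\beta=\min\{1,\beta_r(T)\}>0$. Then with probability at least $1-\delta$ a Gaussian $s$-augmentation satisfies*
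$$\kappa(K)\le\Big(\frac{2s}{\beta\delta}\Big)^{Ch}.$$

If $\|T\|=1$, then $1/\beta\le\kappa(K_*)$ for every $r$-augmentation $K_*$. This gives the following comparison.

**Corollary 1.1.** *Let $\|T\|=1$ and $1\le r<n$, and let $K_*$ be any $r$-augmentation of $T$. Then with probability at least $1-\delta$ a Gaussian $2r$-augmentation satisfies $\kappa(K)\le(2r\,\kappa(K_*)/\delta)^C$.*

Neither of the last two bounds involves $n$. In particular, Toeplitz matrices whose symbols have nonzero winding number acquire a condition number bounded independently of $n$ (see Section 5.5).

### 1.3 Limits of all Toeplitz augmentations

The following bounds hold even if the new entries are chosen with full knowledge of $T$.

**Theorem 1.3.** *Let $r\ge1$.*

*(i) For every $n>r$ there is a real symmetric Toeplitz matrix $T$ with $\|T\|=\sigma_{n-r}(T)=1$ such that every $s$-augmentation with $s<n$ satisfies*
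$$\kappa(K)\ge\sqrt{\frac n{8rs}}\,\cot^{r-1}\frac{\pi s}{4n}\ \ge\ \frac1{\sqrt{8r}}\Big(\frac ns\Big)^{r-1/2}.$$

*(ii) For every $p\ge0$ there is $\gamma_0=\gamma_0(r,p)>0$ with the following property. For $0<\gamma\le\gamma_0$ and $n>r+2p+2$ there is a real Toeplitz matrix $T$ with $\|T\|=1$ and $\sigma_{n-r}(T)=\beta_r(T)=\gamma$ such that every $(r+p)$-augmentation satisfies $\kappa(K)\ge\gamma^{-h/5}$.*

*(iii) For every $n>r+2$ there is a real Toeplitz matrix $T$ with $\|T\|\le1$ and $\beta_r(T)\ge1/14$ such that every real $r$-augmentation satisfies $\kappa(K)\ge2^r/5$.*

By parts (i) and (ii), the exponents of $n$, $1/\gamma$ and $1/\beta$ in Theorems 1.1 and 1.2 have optimal order for all $r\ge1$ and $p\ge0$.

Part (i) also shows that if $r/\log n\to\infty$, then a condition number polynomial in $n$ can require $s\ge(1-o(1))n$. The width $s=n$ is trivially sufficient, because a large common value of $t_n$ and $t_{-n}$ makes $K$ close to a multiple of a permutation matrix.

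For the matrices of part (iii), every real border of width $r$ is exponentially bad. By Theorem 1.2, a random border of width $2r$ gives a condition number polynomial in $r$.

### 1.4 Organization of the paper and selective reading

We view a vector $x$ with small $\|Kx\|$ as a polynomial, and we show that its first and last coefficients are small. Section 2 contains definitions and auxiliary estimates. In Section 3 we use all the random entries to control about $s/2$ coefficients at each end. In Section 4 we use one random entry at each end to double the number of controlled coefficients. Once almost $s$ coefficients at each end are small, the vector reveals a property of $T$ alone. This yields the upper bounds in Section 5.

Section 6 proves Theorem 1.3 and can be read right after Section 2.1. Section 7 discusses earlier work and open questions.

## 2 Some definitions and basic results

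### 2.1 Vectors, polynomials and symbols

Indices start at 0. We identify a vector $x=(x_j)$ with the polynomial $x(\zeta)=\sum_jx_j\zeta^j$. A product of two vectors, such as $xw$ or $(Kx)w$, is the product of their polynomials. For a Laurent polynomial, $\|\cdot\|$ and $\|\cdot\|_1$ are the 2-norm and the 1-norm of its coefficients. We have $\|xw\|\le\|x\|\,\|w\|_1$, and every coefficient of $xw$ has modulus at most $\|x\|\,\|w\|$.

The $N\times N$ reflection matrix $J$ reverses the order of coordinates, and $K^T=JKJ$. The *symbol* of $K$ is $g(\zeta)=\sum_{|l|<N}t_l\zeta^l$. Its coefficients lie in the first row and column of $K$, so $\|g\|\le2\|K\|$. For $x\in\mathbb C^N$ we have
$$gx=x^-+Kx+\zeta^Nx^+,\tag{2.1}$$
where $x^-$ contains only negative powers of $\zeta$ and $x^+$ is a polynomial.

The inequality $2^{-u}\le1-u/2$ for $0\le u\le1$ implies that
$$\frac1{1-\rho}\le4s\qquad\text{if }\rho>0\text{ and }\rho^{s+1}\le\tfrac12.\tag{2.2}$$

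**Fact 2.1.** *If $\|T\|\le1$, then $\|K\|\le3s+\sum_{n\le|l|<N}|t_l|$. Hence $\mathbb E\|K\|\le5s$ for Gaussian $K$.*

*Proof.* Set the new entries to 0. Each appended row and column then has norm at most $\sqrt2$, so the matrix has norm at most $1+2\sqrt s\le3s$. Restoring the diagonal $t_l$ adds at most $|t_l|$. ∎

### 2.2 Vectors that vanish at both ends

For $0\le q<N$, let $W_q\subseteq\mathbb C^N$ consist of the vectors whose first $\lceil q/2\rceil$ and last $\lfloor q/2\rfloor$ coordinates vanish. We say that $K$ is *bounded below by $b$ on $W_q$* if $\|Kx\|\ge b\|x\|$ for all $x\in W_q$.

**Fact 2.2.** *If $r\le s$ and $r<n$, then every $s$-augmentation is bounded below by $\beta_r(T)$ on $W_{s+r}$.*

*Proof.* Write $a=\lceil(s+r)/2\rceil$, so that $r\le a\le s$. The vectors of $W_{s+r}$ are supported on the coordinates $a,\dots,a+n-r-1$. These columns of $K$, restricted to the rows $a-r,\dots,a+n-1$, form $T^{[r]}$. ∎

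**Lemma 2.1.** *Suppose $L\ge24s$, $\|K\|\le L$, $q\le2s$, and $K$ is bounded below by $b\in(0,1]$ on $W_q$. Let a unit vector $x$ satisfy $|x_i|\le b/L^2$ and $|(Jx)_i|\le b/L^2$ for all $i\le(q-1)/2$. Then $\|Kx\|\ge b/2$.*

*Proof.* The distance $\theta$ from $x$ to $W_q$ is at most $2sb/L^2\le b/(12L)$. Therefore $\|Kx\|\ge b(1-\theta)-L\theta\ge b/2$. ∎

### 2.3 Norms of polynomial products

**Lemma 2.2.** *Suppose $k,r\ge1$, $kr\le n$, $\deg y<n$, and $w(\zeta)=v(\zeta^k)$ with $\deg v\le r$. Then*
$$\|yw\|\ge\Big(\frac{kr}{66n}\Big)^r\|y\|\,\|w\|_1.$$

*Proof.* Write $v=c\prod_j(\zeta-\alpha_j)$, so that $\|w\|_1\le|c|\prod_j(1+|\alpha_j|)$. Put $\theta=kr/(2n)\le1/2$.

For every $a\ge0$, the mean of $\log\frac{|u-a|}{1+a}$ over $u\in[1-\theta,1]$ is at least $\log\frac\theta{6e}$. Indeed, the mean of $\log|u-a|$ is at least $\log\frac\theta{2e}$, which settles the case $a\le2$. For $a>2$ the ratio is at least $1/3$.

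Summing over $a=|\alpha_j|$, we find $u\in[1-\theta,1]$ such that $|w|\ge(\theta/6e)^r\|w\|_1$ on the circle $|\zeta|=u^{1/k}$. On this circle the quadratic mean of $y$ is at least
$$u^{n/k}\|y\|\ge4^{-\theta n/k}\|y\|=2^{-r}\|y\|,$$
whereas the quadratic mean of $yw$ is at most $\|yw\|$. It remains to note that $24e<66$. ∎

## 3 Approximate null vectors of a matrix pencil

The next theorem says that, for most $t$, the direction $E$ of a pencil $A+tE$ barely couples its left and right approximate null vectors. No definiteness of $E$ is needed.

**Theorem 3.1.** *Let $A,E\in\mathbb C^{N\times N}$, $\operatorname{rank}E\le k$, and $\epsilon>0$. For real $t$ write*
$$\psi(t)=\max\{|y^HEx|:\ \|x\|,\|y\|\le1,\ \|(A+tE)x\|\le\epsilon,\ \|(A+tE)^Hy\|\le\epsilon\}.$$
*Then $\int_{\mathbb R}\psi(t)\,dt\le128k^3\epsilon$.*

*Proof.* Define the Hermitian pencil and its resolvent
$$H(t)=\begin{pmatrix}O&A+tE\\(A+tE)^H&O\end{pmatrix}=H(0)+tV,\qquad G(t)=(H(t)-\mathrm i\epsilon I)^{-1}.$$
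Then $\operatorname{rank}V\le2k$, $\|G\|\le1/\epsilon$, and $G'=-GVG$.

Given admissible $x$ and $y$, put $X=\binom0x$ and $Y=\binom y0$. The vectors $u=(H-\mathrm i\epsilon I)X$ and $v=(H+\mathrm i\epsilon I)Y$ have norms at most $\sqrt2\epsilon$, and $y^HEx=Y^HVX=v^HGVGu$. Therefore
$$\psi(t)\le2\epsilon^2\|G'(t)\|.\tag{3.1}$$

By the resolvent identity, $G(t)=G(0)-tG(0)VG(t)=G(0)-tG(t)VG(0)$. Hence the column space of $G'(t)$ lies in that of $G(0)V$, and its row space lies in that of $VG(0)$. These two spaces do not depend on $t$ and have dimension at most $2k$. Choosing orthonormal bases in them, we obtain $\|G'\|\le\sum|f'|$. Here the sum runs over at most $4k^2$ functions $f(t)=a^HG(t)b$ with fixed unit vectors $a$ and $b$.

Every minor of $H(t)-\mathrm i\epsilon I$ has degree at most $2k$ in $t$. Thus $\operatorname{Re}f$ and $\operatorname{Im}f$ are real rational functions of degree at most $4k$, with values in $[-1/\epsilon,1/\epsilon]$. Each of them is constant or takes every value at most $4k$ times, so its total variation is at most $8k/\epsilon$. Hence $\int\|G'\|\,dt\le64k^3/\epsilon$. Combine this with (3.1). ∎

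For a Toeplitz matrix, reflection turns right approximate null vectors into left ones. Their coupling is then a coefficient of a square.

**Corollary 3.1.** *Let $K$ be Gaussian and fix $\epsilon>0$. There is a random variable $\Psi\ge0$ with $\mathbb E\Psi\le2^{10}s^4\epsilon$ and with the following property. If $\sigma_N(K)\le\epsilon$, then some unit vector $x$ satisfies $\|Kx\|\le\epsilon$ and*
$$\|x^2\bmod\zeta^s\|_1+\|(Jx)^2\bmod\zeta^s\|_1\le\Psi.$$

*Proof.* View $K$ as a pencil in one of its independent random entries, with the others fixed. Let $\Psi$ be the sum, over these entries, of the corresponding values $\psi$ of Theorem 3.1. There are $2s$ directions of rank at most $s$ or, in the symmetric case, $s$ directions of rank at most $2s$. The Gaussian density is less than 1, and the bound on $\mathbb E\Psi$ follows.

Let $x$ be a right singular vector for $\sigma_N(K)$, and let $y=J\bar x$. Then $\|K^Hy\|=\|Kx\|\le\epsilon$. Let $E_l$ have ones on the diagonal $i-j=l$ and zeros elsewhere. For $n\le l<N$, the numbers $y^HE_lx$ and $y^HE_{-l}x$ are the coefficients of $\zeta^{N-1-l}$ in $x^2$ and $(Jx)^2$, respectively. This proves the claim for $2s$ independent entries.

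In the symmetric case $K^HK$ commutes with $J$, so we can choose $x$ with $Jx=\pm x$. The two coefficients are then equal, and $y^H(E_l+E_{-l})x$ is their sum. ∎

## 4 Decay of approximate null vectors

### 4.1 A cross-multiplication identity

For $m<N$, let $T_m$ be the leading $m\times m$ block of $K$. For $y\in\mathbb C^m$, define the polynomial $R_y$ by
$$gy=y^-+T_my+\zeta^mR_y,$$
where $y^-$ contains only negative powers of $\zeta$.

**Lemma 4.1.** *Let $y,v\in\mathbb C^m$ have norms at most 1, and let $\|T_my\|,\|T_mv\|\le\epsilon$. Then every coefficient of $yR_v-vR_y$ has modulus at most $2\epsilon$.*

*Proof.* Compare the terms of degree at least $m$ in the identity $y\cdot gv=v\cdot gy$. The products $yv^-$ and $vy^-$ have no such terms. Hence $\zeta^m(yR_v-vR_y)$ is the part of degree at least $m$ of the polynomial $v\cdot(T_my)-y\cdot(T_mv)$. ∎

Thus all approximate null vectors of $T_m$ have nearly the same ratio $R_y/y$ wherever they are not small. A single random entry will keep this ratio away from 0 for all of them at once.

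### 4.2 Doubling the number of small coordinates

A vector of $W_q$ has about $q/2$ zeros at each end. The next theorem, with $w=1$ and $\mu=1$, shows that an approximate null vector in $W_q$ has about $q$ small coordinates at each end. General multipliers $w$ are needed only in Section 5.3.

**Theorem 4.1.** *Let $K$ be Gaussian. Fix $L\ge24s$, $1\le q\le s$, $0<\mu\le1$, and $\rho>0$ with $\rho^{s+1}\le1/2$. Write $\epsilon=\mu^2\rho^{q+1}$. Outside an event of probability at most $4s/L$, the following holds whenever $\|K\|\le L$.*

*Let $x\in W_q$ be a unit vector with $\|Kx\|\le\epsilon$. Let $w$ be a polynomial with $\deg w\le s$ and $\|w\|_1\le1$, and let $z=xw$ or $z=(Jx)w$. If $\|z\|\ge\mu$, then*
$$|z_i|\le L^3\rho^{q-i}\|z\|\qquad\text{for all }i\ge0.$$

*Proof.* We treat $z=xw$ with failure probability at most $2s/L$. We use only that $x$ has $a\ge(q-1)/2$ leading zeros and $q-a$ trailing zeros. The same argument applied to $K^T$ and $Jx$ then covers the other case.

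Write $m=N-q$ and $D=4s$, and recall (2.2). Since $n\le m<N$, the entry $t_m$ is random. Fix all the random entries except $t_m$ and, in the symmetric case, its copy $t_{-m}$. This fixes the compact set
$$\mathcal Y=\{y\in\mathbb C^m:\ \|y\|\le1,\ \|T_my\|\le\epsilon\}.$$

For each of the $s$ points $\lambda$ with $\lambda^s=\rho^s$, choose $v\in\mathcal Y$ that maximizes $|v(\lambda)|$. We have $R_v(\lambda)=t_mv(\lambda)+c$, where $c$ does not depend on $t_{\pm m}$. Hence
$$|R_v(\lambda)|\ge|v(\lambda)|/L\tag{4.1}$$
fails with probability at most $2/L$. Assume that (4.1) holds at all $s$ points.

Let $y\in\mathcal Y$ with $y(\lambda)\ne0$. By Lemma 4.1 and (4.1), at the point $\lambda$ we have
$$|y|\,|v|/L\le|v|\,|R_y|+2D\epsilon.$$
Multiplication by $|y|/|v|\le1$ gives $|y|^2/L\le|y|\,|R_y|+2D\epsilon$. Consequently
$$|y(\lambda)|\le L|R_y(\lambda)|+\sqrt{2DL\epsilon}\qquad\text{for all }y\in\mathcal Y.\tag{4.2}$$

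Now write $x=\zeta^ay$ with $y\in\mathbb C^m$. The vector $T_my$ is a subvector of $Kx$, so $y\in\mathcal Y$. By (2.1) we have $R_y=e+\zeta^{q-a}x^+$, where the coefficients of $e$ are the last $q-a$ coordinates of $Kx$. Thus $|e(\lambda)|\le D\epsilon$. Since $\rho^a\sqrt\epsilon\le\mu\rho^q$, the bound (4.2) gives
$$|x(\lambda)|\le L\rho^q|x^+(\lambda)|+2DL\rho^a\sqrt\epsilon\le L\rho^q\big(|x^+(\lambda)|+2D\mu\big).\tag{4.3}$$

Multiply (2.1) by $w$. The product $x^-w$ has degree less than $s$. Hence every coefficient of $x^+w$ is a coefficient of $gz-(Kx)w$, and has modulus at most $2L\|z\|+\epsilon$. Multiply (4.3) by $|w(\lambda)|\le1$, recall that $\epsilon\le\mu\le\|z\|$, and obtain
$$|z(\lambda)|\le DL(2L+3)\rho^q\|z\|.$$

For $i<s$, the mean of $z(\lambda)(\lambda/\rho)^{-i}$ over the $s$ points equals $\sum_{j\equiv i\ (\mathrm{mod}\ s)}z_j\rho^j$. Therefore
$$|z_i|\rho^i\le DL(2L+3)\rho^q\|z\|+D\rho^s\|z\|\le L^3\rho^q\|z\|.$$
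For $i\ge s$ the claimed bound is trivial. ∎

## 5 Condition numbers of Gaussian augmentations

In this section $\|T\|\le1$, the augmentation $K$ is Gaussian, and $L=24s/\delta$. Each application of Theorem 4.1 thus fails with probability at most $\delta/6$.

### 5.1 From the subspace $W_s$ to the whole space

**Theorem 5.1.** *Fix $0<b\le1$. With probability at least $1-\delta/2$ we have both $\|K\|\le L$ and the following implication: if $K$ is bounded below by $b$ on $W_s$, then $\kappa(K)\le L^{151}b^{-24}$.*

*Proof.* Write
$$q=\lceil2s/3\rceil,\qquad\epsilon_1=(b/L^5)^4,\qquad\epsilon_0=(\epsilon_1/L^5)^6.$$
We assume three events. The first is $\|K\|\le L$. The second is the conclusion of Theorem 4.1 for this $q$, with $\mu=1$ and $\rho^{q+1}=\epsilon_1$. The third is $\Psi\le L^5\epsilon_0$ in Corollary 3.1, with $\epsilon=\epsilon_0$. By Fact 2.1 and Markov's inequality, they fail with total probability at most $(5+4+1)\delta/24$. Let $K$ be bounded below by $b$ on $W_s$.

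First suppose that a unit vector $x\in W_q$ satisfies $\|Kx\|\le\epsilon_1$. For $i\le(s-1)/2$ we have $q-i\ge(q+1)/4$, because $3q\ge2s$. Theorem 4.1 with $w=1$ gives
$$|x_i|,\ |(Jx)_i|\le L^3\epsilon_1^{1/4}=b/L^2.$$
Lemma 2.1 then gives $\|Kx\|\ge b/2>\epsilon_1$, a contradiction. So $K$ is bounded below by $\epsilon_1$ on $W_q$.

Next suppose that $\sigma_N(K)\le\epsilon_0$, and take the vector $x$ of Corollary 3.1. Define $\rho_0>0$ by $\rho_0^s=\epsilon_0$. All coefficients of $x^2$ have modulus at most 1. Thus on the circle $|\zeta|=\rho_0$ we have
$$|x(\zeta)|^2\le\Psi+4s\rho_0^s\le L^6\rho_0^s.$$
Cauchy's estimate gives $|x_i|\le L^3\rho_0^{s/2-i}$, and the same holds for $Jx$. For $i\le(q-1)/2$ we have $s/2-i\ge s/6$, because $3q\le2s+2$. These coordinates are therefore at most $L^3\epsilon_0^{1/6}=\epsilon_1/L^2$. Lemma 2.1 gives $\|Kx\|\ge\epsilon_1/2>\epsilon_0$, again a contradiction.

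Hence $\kappa(K)\le L/\epsilon_0=L^{151}b^{-24}$. ∎

### 5.2 Proof of Theorem 1.2

Define $\rho$ by $\rho^{(p+1)/2}=\beta/L^5$, and write $b=\rho^{s+1}=(\beta/L^5)^{2h}$. With probability at least $1-\delta$, the conclusions of Theorem 5.1 for this $b$ and of Theorem 4.1 for $q=s$, $\mu=1$ both hold.

Suppose a unit vector $x\in W_s$ satisfies $\|Kx\|\le b$. For $i\le(s+r-1)/2$ we have $s-i\ge(p+1)/2$, so $|x_i|,|(Jx)_i|\le\beta/L^2$. By Fact 2.2 and Lemma 2.1, $\|Kx\|\ge\beta/2>b$, a contradiction. Thus $K$ is bounded below by $b$ on $W_s$, and
$$\kappa(K)\le L^{151}(L^5/\beta)^{48h}.\tag{5.1}$$
This proves the theorem, since $h\ge1$ and $L\le(2s/\delta)^5$. ∎

### 5.3 Proof of Theorem 1.1

One could bound $\beta_r(T)$ by Lemma 2.2 and apply (5.1), but the exponent of $n$ would then have order $rh$. To reach order $r$, we show that one approximate null vector in $W_s$ generates $r+1$ independent approximate null vectors of $T$.

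Write $k=\lfloor(s+r)/(2r)\rfloor\ge1$ and $d=kr$, so that $s/4\le d\le(s+r)/2\le s$. Define
$$\mu=\Big(\frac s{264n}\Big)^r,\qquad\rho^{(p+1)/4}=\frac\gamma{L^5},\qquad b=\mu^2\rho^{s+1}=\mu^2\Big(\frac\gamma{L^5}\Big)^{4h}.$$
With probability at least $1-\delta$, the conclusions of Theorem 5.1 and of Theorem 4.1 for $q=s$ both hold for these parameters.

Suppose a unit vector $x\in W_s$ satisfies $\|Kx\|\le b$. Let $w(\zeta)=v(\zeta^k)$, where $\deg v\le r$ and $\|w\|_1=1$, and let $z=xw\in\mathbb C^{N+d}$. The vector $x$ is supported on $n$ consecutive coordinates, so $\|z\|\ge\mu$ by Lemma 2.2. The reversal of $z$ is the product of $Jx$ and $\zeta^dw(1/\zeta)$. Thus Theorem 4.1 applies at both ends of $z$.

Obtain $z'$ from $z$ by setting to 0 its first $a=\lceil(s+d)/2\rceil$ and last $\lfloor(s+d)/2\rfloor$ coordinates. Each of these has index $i\le(s+d-1)/2$, counted from its own end. Since $s-d\ge p/2$, we have $s-i\ge(p+1)/4$. Hence each has modulus at most $\gamma\|z\|/L^2$, and
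$$\|z-z'\|_1\le\gamma\|z\|/(12L).\tag{5.2}$$

The vector $z'$ is supported on the $n$ coordinates $a,\dots,a+n-1$. Let $\hat z\in\mathbb C^n$ be its restriction to them. Then $T\hat z$ consists of the coefficients of $gz'$ of degrees $a,\dots,a+n-1$. In these degrees $gz$ agrees with $(Kx)w$, by (2.1) and because $d\le a\le s$. Now (5.2) and $b\le\mu\gamma/6$ give
$$\|T\hat z\|\le b+2L\|z-z'\|_1\le\gamma\|z\|/3,\qquad\text{whereas}\qquad\|\hat z\|\ge\|z\|/2>0.$$

Thus the linear map $w\mapsto\hat z$ is injective on a space of dimension $r+1$, and $\|T\hat z\|\le\frac23\gamma\|\hat z\|$ on its range. This contradicts $\sigma_{n-r}(T)\ge\gamma$. So $K$ is bounded below by $b$ on $W_s$, and
$$\kappa(K)\le L^{151}(L^5/\gamma)^{96h}(264n/s)^{48r}.\tag{5.3}$$
This proves the theorem, since $2n/s\ge2$. ∎

### 5.4 Appending a single row and column

For the augmentation used in Algorithm 6.1 of [PQZ12], including its symmetric version, we have a much sharper estimate.

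**Theorem 5.2.** *Let $s=1$, $n\ge2$, $\sigma_{n-1}(T)\ge\gamma>0$, and $\beta=\min\{1,\beta_1(T)\}$. Then $\beta\ge\gamma/(66n)$, and for all $\epsilon>0$,*
$$\operatorname{Probability}\{\sigma_{n+1}(K)\le\epsilon\}\le C\epsilon/\beta^2.$$

*Proof.* Take a unit vector $y\in\mathbb C^{n-1}$ with $\|T^{[1]}y\|=\beta_1(T)$. View $y$ and $\zeta y$ as vectors of $\mathbb C^n$. Both $Ty$ and $T(\zeta y)$ are subvectors of $T^{[1]}y$. Hence for $\deg w\le1$, Lemma 2.2 gives
$$\|T(yw)\|\le\beta_1(T)\|w\|_1\le66n\,\beta_1(T)\|yw\|.$$
The products $yw$ form a space of dimension 2, so $\gamma\le66n\,\beta_1(T)$.

For the probability bound we may assume $\epsilon\le\beta/2$. Suppose $\sigma_{n+1}(K)\le\epsilon$. The vector $x$ of Corollary 3.1 lies within distance $\sqrt\Psi$ of $W_2$. By Fact 2.2, $\epsilon\ge\beta-(1+\|K\|)\sqrt\Psi$, and so
$$(1+\|K\|)^2\Psi\ge\beta^2/4.$$
By Fact 2.1, $1+\|K\|\le4+|t_n|+|t_{-n}|$. The Gaussian density remains bounded after multiplication by $1+t^2$. Applying Theorem 3.1 to each summand of $\Psi$, we therefore obtain $\mathbb E[(1+\|K\|)^2\Psi]\le C\epsilon$. Markov's inequality completes the proof. ∎

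### 5.5 Symbols with nonzero winding number

Let $T_n(f)$ be the $n\times n$ Toeplitz matrix of the Fourier coefficients of a continuous function $f$ on the unit circle. We recall the following theorem from [GF74]: if $f$ has no zeros and has winding number 0, then $\liminf_n\sigma_n(T_n(f))>0$. For a Laurent polynomial with no zeros on the circle and nonzero winding number, the smallest singular value instead decays at least exponentially in $n$ [BG05, Chapter 4].

**Corollary 5.1.** *Let $f$ be continuous, with $0<|f|\le1$ and winding number $\nu$. Fix $s\ge\max\{|\nu|,1\}$. For all sufficiently large $n$, with probability at least $1-\delta$, the condition number of a Gaussian $s$-augmentation of $T_n(f)$ is bounded by a constant depending only on $f$, $s$ and $\delta$.*

*Proof.* Write $r=|\nu|$. The rows $r+\nu,\dots,n+\nu-1$ of $T_n(f)^{[r]}$ form the matrix $T_{n-r}(\zeta^{-\nu}f)$, whose symbol has winding number 0. Hence $\liminf_n\beta_r(T_n(f))>0$. Apply Theorem 1.2. ∎

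**Remark 5.1.** For the exponentially ill conditioned matrices above, the structured border is better than a dense Gaussian one. Suppose the appended rows contain an $s\times n$ Gaussian block $V$ of any variance, and let $x$ be a right singular vector for $\sigma_n(T)$. The reciprocal of the condition number is at most $\sigma_n(T)/\|T\|+\|Vx\|/\|V\|$. For fixed $s$ this is likely to have order $n^{-1/2}$.

## 6 Lower bounds for all augmentations

### 6.1 Proof of Theorem 1.3 (part (i))

Let $\Omega=\{-\frac{r-1}2,-\frac{r-3}2,\dots,\frac{r-1}2\}$. Let $P$ be the orthogonal projector onto the span of the $r$ orthogonal vectors $(e^{2\pi\mathrm ilj/n})_{j=0}^{n-1}$, $l\in\Omega$. The matrix $T=I-P$ is real symmetric Toeplitz and has $\|T\|=\sigma_{n-r}(T)=1$. Its entries satisfy $t_{j-n}=(-1)^{r-1}t_j$ for $0<j<n$.

Let $x$ be supported on the coordinates $s,\dots,n-1$. Then $Kx$ involves no new entries, and its last $s$ coordinates repeat its first $s$ coordinates up to sign. Hence $\|Kx\|\le\sqrt2\|Tx\|$.

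Write $\omega=\pi s/(2n)$, let $\mathcal C$ be the Chebyshev polynomial of degree $r-1$, and define
$$V(\phi)=\mathcal C\Big(\frac{\sin\phi}{\sin\omega}\Big)=\sum_{l\in\Omega}c_le^{2\mathrm il\phi},\qquad v_j=V\Big(\frac\pi n\Big(j-\frac{s-1}2\Big)\Big),\quad0\le j<n.$$
Then $Tv=0$, $|v_j|\le1$ for $j<s$, and $v_j\ge1$ for $j\ge s$. Furthermore
$$\|v\|^2=n\sum_l|c_l|^2\ge\frac nrV(\pi/2)^2,\qquad V(\pi/2)\ge\tfrac12\cot^{r-1}(\omega/2).$$

Obtain $x\ne0$ from $v$ by setting its first $s$ coordinates to 0. The norm $\|Tx\|$ is at most the distance from $x$ to the line spanned by $v$. That distance equals $\|x\|\,\|v-x\|/\|v\|\le\|x\|\sqrt s/\|v\|$. Consequently
$$\sigma_N(K)\le\sqrt{8rs/n}\,\tan^{r-1}(\omega/2).$$
It remains to note that $\|K\|\ge1$ and $\tan(\omega/2)\le s/n$. ∎

### 6.2 Zeros of a polynomial and triangular Toeplitz blocks

In the other two examples, the action of $K$ on the null space of $T$ is multiplication by a polynomial $F$ modulo $\zeta^s$. We choose $T$ so that $F$ has zeros well inside the unit disc, whatever the new entries are.

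**Lemma 6.1.** *Let a polynomial $F$ have at least $p+1$ zeros, counted with multiplicity, in the disc $|\zeta|\le\tau<1$. Then some monic polynomial $u$ of degree $r-1$ satisfies*
$$\|Fu\bmod\zeta^{r+p}\|\le\|F\|\sum_{j\ge r}\binom{j+p}p\tau^j.$$

*Proof.* Let $Q$ be the monic polynomial with $p+1$ of these zeros. For $|\zeta|\ge1$, expand
$$\zeta^{r+p}/Q=\sum_{j\ge0}\eta_j\zeta^{r-1-j},\qquad\eta_0=1,\quad|\eta_j|\le\binom{j+p}p\tau^j.$$
Let $u$ be the sum of the terms with $j<r$. Then
$$Fu=\zeta^{r+p}(F/Q)-F\sum_{j\ge r}\eta_j\zeta^{r-1-j}.$$
The first summand has no terms of degree less than $r+p$, and the norm of the second satisfies the claimed bound. ∎

**Lemma 6.2.** *Let a polynomial $F$ satisfy $F\equiv\alpha+\zeta^m\pmod{\zeta^{2m}}$ with $\alpha>0$, and let $|F|\le\alpha e^\Lambda$ in the unit disc. If $0<\tau\le1$ and $\tau^m>m\alpha(4\Lambda+1)$, then $F$ has at least $m$ zeros in $|\zeta|<\tau$.*

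*Proof.* Write $f(\zeta)=F(\tau\zeta)/(\alpha e^\Lambda)=B(\zeta)\varphi(\zeta)$, where $B$ is the Blaschke product over the zeros $\lambda$ of $f$ in the open unit disc. In that disc $\varphi$ has no zeros and $|\varphi|\le1$, and $|\varphi(0)|\ge e^{-\Lambda}$. By Carathéodory's inequality for functions with nonnegative real part, the Taylor coefficients $c_j$ of $\log\varphi$ satisfy $|c_j|\le2\Lambda$ for $j\ge1$.

Put $u_j=\sum_\lambda\lambda^{-j}$. Compare the two expansions
$$\frac{\zeta f'}f=\frac{m\tau^m}\alpha\zeta^m+O(\zeta^{2m}),\qquad\frac{\zeta f'}f=\sum_{j\ge1}\Big(jc_j+\sum_\lambda\bar\lambda^j-u_j\Big)\zeta^j.$$
Suppose there are fewer than $m$ zeros. Then the matrix $(u_{m+i-j})_{i,j=0}^{m-1}$ is a sum of fewer than $m$ matrices of rank 1, so it is singular. By the two expansions, it differs from $-(m\tau^m/\alpha)I$ by a matrix whose entries have modulus at most $m(4\Lambda+1)$. Hence $m\tau^m/\alpha\le m^2(4\Lambda+1)$, contrary to the assumption. ∎

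### 6.3 Proof of Theorem 1.3 (part (ii))

Write $m=p+1$ and $k=r+2m<n$. For $0<\alpha\le1$, define $T$ by
$$t_{-k}=1,\qquad t_{n-2m}=\alpha,\qquad t_{n-m}=1,$$
with all other diagonals equal to 0. Up to permutations and zero rows and columns, both $T$ and $T^{[r]}$ equal
$$\operatorname{diag}(I_{n-k},A),\qquad A=\begin{pmatrix}\alpha I_m&O\\I_m&\alpha I_m\end{pmatrix}.$$
Here $1\le\|A\|\le2$ and $\sigma_{2m}(A)=\alpha^2/\|A\|$. So the matrix $T/\|T\|$ has $\sigma_{n-r}=\beta_r=\gamma$ for $\gamma=\alpha^2/\|A\|^2$, and every sufficiently small $\gamma$ arises in this way. Scaling does not change condition numbers, so we work with $T$ itself.

Let $K$ be any $s$-augmentation, and write
$$F=\sum_{j=0}^{s+2m-1}t_{n-2m+j}\zeta^j\equiv\alpha+\zeta^m\pmod{\zeta^{2m}}.$$
Then $\|F\|\le\|K\|$. The columns $2m,\dots,k-1$ of $K$ vanish in the first $n$ rows, and
$$\|K(\zeta^{2m}u)\|=\|Fu\bmod\zeta^s\|\qquad\text{for }\deg u<r.\tag{6.1}$$
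Taking $u=\zeta^{r-1}$ gives $\sigma_N(K)\le\alpha$. Thus
$$\kappa(K)\ge\|K\|/\alpha\ge\gamma^{-1/2}.\tag{6.2}$$

We claim that also $\kappa(K)\ge\gamma^{-r/(3m)}$ for small $\gamma$. We may assume that $\kappa(K)\le\gamma^{-r}$. In the unit disc we have $|F|\le\sqrt{s+2m}\,\|K\|$. By (6.2), Lemma 6.2 then applies with
$$\Lambda=\log\big(\sqrt{s+2m}\,\gamma^{-r}\big),\qquad\tau^m=2m\alpha(4\Lambda+1).$$
Here $\tau^m=O(\sqrt\gamma\log(1/\gamma))$, with a constant depending only on $r$ and $p$, so $\tau\le1/4$ for small $\gamma$. Combine Lemma 6.1, equation (6.1) and the bound $\binom{j+p}p\le2^{j+p}$ to obtain
$$1/\kappa(K)\le2^m(2\tau)^r\le\gamma^{r/(3m)}\qquad\text{for }\gamma\le\gamma_0(r,p).$$

This proves the claim. Part (ii) follows because $\max\{\frac12,\frac r{3m}\}\ge\frac15(1+\frac rm)=\frac h5$. ∎

### 6.4 Proof of Theorem 1.3 (part (iii))

Let $c_j=2^{-j}$ for even $j\ge0$, and $c_j=0$ for odd $j$. Define $t_l=c_{n-1-l}$ for $|l|<n$, and then add 1 to $t_{-r-2}$. We have $\|T\|\le7/3$. We show that $\beta_r(T)\ge1/6$, so that $\frac37T$ has the required norm and $\beta_r$.

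Let $y=T^{[r]}x$ for a unit vector $x$. Split $x$ into $x'=(x_0,x_1)$ and the remaining part $x''$. The first $n-r-2$ coordinates of $y$ differ from $x''$ by a vector of norm at most $\sum_{j\ge4}c_j=1/12$. The last two coordinates of $y$ are
$$\tfrac14\big(x_1+\tfrac14x_3+\tfrac1{16}x_5+\cdots\big)\qquad\text{and}\qquad x_0+\tfrac14x_2+\tfrac1{16}x_4+\cdots.$$
Hence $\|x''\|\le\|y\|+\frac1{12}$ and $\|x'\|\le4\|y\|+\frac13\|x''\|$. Since $\|x'\|+\|x''\|\ge1$, we obtain $\|y\|\ge1/6$.

Now let $K$ be a real $r$-augmentation, and write
$$F=\zeta+\big(\zeta^2-\tfrac14\big)\sum_{j=0}^{r-1}t_{n+j}\zeta^j.$$
Since $\|K\|\ge1$, we have $\|F\|\le\frac94\|K\|$. The differences $t_{l-2}-t_l/4$ vanish for $1-r\le l<n$. For $l=n+j$ with $0\le j<r$, they equal the coefficients $F_j$. Therefore, if $\deg u<r$, the vector $x=(\zeta^2-\frac14)u$ satisfies $\|Kx\|=\|Fu\bmod\zeta^r\|$.

Whatever the new entries are, $F(\pm\frac12)=\pm\frac12$. Being real, $F$ has a zero in $(-\frac12,\frac12)$. Lemma 6.1 with $p=0$ supplies a monic $u$ for which $\|x\|\ge1$ and $\|Kx\|\le2^{1-r}\cdot\frac94\|K\|$. Hence $\kappa(K)\ge2^r/5$. ∎

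**Remark 6.1.** The three examples are singular only for convenience. Replacing $T$ by $T+\eta I$ replaces each augmentation $K$ by $K+\eta I$, which changes $1/\kappa(K)$ by $O(|\eta|)$ uniformly in $K$. So the same obstructions occur for nonsingular ill conditioned inputs.

## 7 Related work, our progress, and further study

Augmentation with dense Gaussian blocks is analyzed in [PQZ12] and [PZ14], building on [SST06]. Other ways of saving randomness in a perturbation of a general matrix are studied in [SS20] and [CDDR26]. These constructions do not keep a matrix Toeplitz. The Toeplitz version with two random entries is the one proposed and tested in [PQZ12]. We know of no earlier bound on its condition number for general Toeplitz inputs, and of no earlier lower bounds for the best extension.

The ranks of Toeplitz extensions in exact arithmetic are a classical subject [I82], [HR84]. The rectangular matrices $T^{[r]}$, and the generation of null vectors by shifts, belong to that theory; see [BH26] for a recent use. In exact arithmetic, width $r$ suffices to repair nullity $r$. Theorem 1.3 shows that the numerical problem behaves differently, and Theorems 1.1 and 1.2 give the matching upper bounds. For the matrices $T_n(f)$ with a fixed symbol, corner perturbations are studied in [BFGM14], and bordered systems (Grushin problems) are a tool in [SV19]. Our basic theorems assume nothing about a symbol.

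Several ingredients have earlier sources. Theorem 3.1 is a spectral averaging estimate in the spirit of Wegner [W81]. Bounding the variation of a rational function by its degree is the device of [LT84] and [S91]. Lemma 4.1 is an approximate form of the cross-multiplication argument for the uniqueness of Padé approximants, and Lemma 2.2 is a variation of Cartan's minimum modulus argument. Part (i) of Theorem 1.3 rests on the known ill conditioning of contiguous submatrices of the Fourier matrix [S78], [B22]. The sign change in part (iii) is the parity interlacing obstruction to strong stabilization in control theory [YBL74].

We have not optimized the constants in (5.1) and (5.3), which are far too large to predict practical performance. We do not claim that the dependence on $s$ and $\delta$ is optimal. The best constants in the exponents remain to be found. Our results concern the conditioning of $K$; recovering the solution of an ill conditioned system with the matrix $T$ still requires high accuracy, as in [PQZ12].

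The proof of part (iii) uses real entries in an essential way. Over the complex field, Treil's theorem on the stable rank of $H^\infty$ removes the analogous obstruction to stabilization [T92]. This suggests asking whether every normalized Toeplitz matrix has a complex $r$-augmentation whose condition number is bounded in terms of $\beta_r(T)$ alone. By part (ii), such a bound cannot be polynomial in $1/\beta_r(T)$.
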